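\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\Me}{\mathrm{Me}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{A short proof for the median of a jittered Poisson distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z_\lambda$ be the sum of a Poisson variable with mean $\lambda$ and an independent uniform variable on $(0,1)$. Coeurjolly and Rousseau-Tr\'epanier showed that its median is $\lambda+1/3+\mathcal H(\lambda-\lfloor\lambda\rfloor)/\lambda+o(1/\lambda)$, where $\mathcal H$ is an explicit piecewise cubic function. This note gives a short proof, with the better remainder $O(\lambda^{-2})$. Differentiating $\P(Z_\lambda\le\lambda+1/3)$ in $\lambda$ leads to an exact formula for this probability. The expansion then follows from the leading term of Stirling's formula and the integral of one polynomial.
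\end{abstract}

\section{Introduction and position of the problem}

Count data have no density, so the usual limit theory for sample medians does not apply to them. A remedy going back to~\cite{stevens}, called jittering, is to add uniform noise to each count. In the Poisson model this leads to $Z_\lambda=N_\lambda+U$, where $N_\lambda$ is Poisson with mean $\lambda>0$ and $U$ is uniform on $(0,1)$ and independent of $N_\lambda$. For a random variable $Y$, we write $F_Y$ for its distribution function and $\Me_Y=\inf\{t:F_Y(t)\ge1/2\}$ for its median. To estimate $\lambda$ from the median of a jittered sample, one has to know the difference $\Me_{Z_\lambda}-\lambda$.

Without jittering, the question is classical. The bounds $-\log2\le\Me_{N_\lambda}-\lambda<1/3$ were conjectured in~\cite{chen:rubin} and proved in~\cite{choi}. They are tied to Ramanujan's sequence $\theta_n$, studied in~\cite{szego,watson}, whose definition and expansion are
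\begin{equation}\label{eq:ramanujan}
\frac{\mathrm e^n}{2}=\sum_{j=0}^{n-1}\frac{n^j}{j!}+\theta_n\frac{n^n}{n!},
\qquad
\theta_n=\frac13+\frac4{135\,n}+O(n^{-2}).
\end{equation}

With jittering, Coeurjolly and Rousseau-Tr\'epanier~\cite{CRT} proved that
\[
\delta_\lambda=\Me_{Z_\lambda}-\lambda-\frac13
\]
equals $\mathcal H(\lambda-\lfloor\lambda\rfloor)/\lambda+o(1/\lambda)$, with $\mathcal H$ given by~\eqref{eq:H} below. They follow $F_{Z_\lambda}(\lambda+1/3+k/\lambda)$ as $\lambda$ increases by unit steps. Its limit is $1/2$ by the central limit theorem, and the sign of its increments is obtained from seven second-order expansions, combined in two separate cases. Ouimet~\cite[Appendix~C]{ouimet} deduced a weaker statement, which does not identify $\mathcal H$, from a local limit theorem. His method also gives the constant term of the jittered median for the negative binomial~\cite{ouimet} and Skellam~\cite{denakpo:ouimet} distributions.

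From~\cite{CRT} we borrow the idea of moving $\lambda$ to infinity, where the central limit theorem supplies the value $1/2$. Comparisons of Poisson probabilities at successive parameters go back at least to~\cite{teicher}. The new step is to move $\lambda$ continuously. An increment has to be expanded, whereas the derivative of $F_{Z_\lambda}(\lambda+1/3)$ factorizes exactly. As a result, no second-order expansion is needed, the two cases merge, and all estimates are uniform in the fractional part of $\lambda$. The expansion in~\eqref{eq:ramanujan} is not used, and comes out as a special case. Apart from calculus, we rely on two facts only:
\begin{itemize}
\item the central limit theorem, $(N_\lambda-\lambda)/\sqrt\lambda\to N(0,1)$ in distribution as $\lambda\to\infty$;
\item Stirling's formula, $j!=\sqrt{2\pi j}\,(j/\mathrm e)^j\,(1+O(1/j))$ as $j\to\infty$.
\end{itemize}

The theorem is stated and proved in Section~\ref{sec:result}, and compared with a few numerical values in Section~\ref{sec:num}. Two routine estimates are proved in the Appendix.

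\section{Main result}\label{sec:result}

Put $p_j(\lambda)=\mathrm e^{-\lambda}\lambda^j/j!$ for $j\ge0$, and $p_{-1}=0$. The density of $Z_\lambda$ equals $p_j(\lambda)$ on $(j,j+1)$. Hence, for every integer $n\ge0$ and every $x\in[0,1]$,
\begin{equation}\label{eq:cdf}
F_{Z_\lambda}(n+x)=\sum_{j=0}^{n-1}p_j(\lambda)+x\,p_n(\lambda).
\end{equation}
All constants implied by $O(\cdot)$ in this section are absolute. The next statement is the main theorem of~\cite{CRT}, with $o(1/\lambda)$ improved to $O(\lambda^{-2})$.

\begin{theorem}\label{thm}
As $\lambda\to\infty$ through the real numbers,
\begin{equation}\label{eq:thm}
\Me_{Z_\lambda}=\lambda+\frac13+\frac{\mathcal H(\lambda-\lfloor\lambda\rfloor)}{\lambda}+O\left(\frac1{\lambda^2}\right),
\end{equation}
where
\begin{equation}\label{eq:H}
\mathcal H(y)=
\begin{cases}
\frac13y^2(y-1)+\frac4{135}, & 0\le y\le 2/3,\\[3pt]
\frac13y(y^2-4y+5)-\frac{86}{135}, & 2/3\le y\le1.
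\end{cases}
\end{equation}
\end{theorem}

The two branches of $\mathcal H$ form a single cubic in the fractional part of $\lambda+1/3$. Write
\[
\lambda+\frac13=n_\lambda+x_\lambda,\qquad n_\lambda\text{ an integer},\quad x_\lambda\in[0,1),
\]
and set
\[
K(x)=\frac{x(1-x)^2}{3},\qquad G(x)=\Big(x+\frac23\Big)K(x).
\]
Multiplying out gives $K(z+\frac13)-\frac8{405}=\frac13z^2(z-1)+\frac4{135}$. If $y=\lambda-\lfloor\lambda\rfloor$, then $z=x_\lambda-1/3$ equals $y$ when $y<2/3$ and $y-1$ otherwise. These two substitutions produce the two lines of~\eqref{eq:H}, so
\begin{equation}\label{eq:HK}
\mathcal H(\lambda-\lfloor\lambda\rfloor)=K(x_\lambda)-\frac8{405}.
\end{equation}
The two terms of~\eqref{eq:HK} will come from the last two terms of the following identity.

\begin{proposition}\label{prop}
For every $\lambda>0$,
\begin{equation}\label{eq:exact}
F_{Z_\lambda}\Big(\lambda+\frac13\Big)=\frac12-K(x_\lambda)\frac{p_{n_\lambda}(\lambda)}{\lambda}
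+\int_\lambda^\infty G(x_u)\frac{p_{n_u}(u)}{u^2}\,\dd u .
\end{equation}
\end{proposition}

\begin{proof}
Let
\[
W(\lambda)=F_{Z_\lambda}\Big(\lambda+\frac13\Big)+K(x_\lambda)\frac{p_{n_\lambda}(\lambda)}{\lambda}.
\]
Consider an open interval on which $n=n_\lambda$ is constant. There $x=x_\lambda$ has derivative $1$. From the definition of $p_j$,
\[
p_j'=p_{j-1}-p_j
\qquad\text{and}\qquad
p_n-p_{n-1}=(\lambda-n)\frac{p_n}{\lambda}=\Big(x-\frac13\Big)\frac{p_n}\lambda .
\]
Since $K'(x)=(1-x)(\frac13-x)$, differentiating~\eqref{eq:cdf} gives
\[
\frac{\dd}{\dd\lambda}\Big[F_{Z_\lambda}\Big(\lambda+\frac13\Big)\Big]
=-p_{n-1}+p_n+x(p_{n-1}-p_n)
=-K'(x)\frac{p_n}\lambda .
\]
The terms containing $K'$ therefore cancel in $W'$, which leaves
\[
W'(\lambda)=K(x)\Big(\frac{p_n'}{\lambda}-\frac{p_n}{\lambda^2}\Big)=-G(x)\frac{p_n}{\lambda^2}.
\]
At the points where $n_\lambda$ jumps, $W$ is continuous: the right side of~\eqref{eq:cdf} is the same for the pairs $(n,1)$ and $(n+1,0)$, and $K(1)=K(0)=0$. As $\lambda\to\infty$, the first term of $W$ tends to $1/2$ by the central limit theorem, because $U-1/3$ is bounded, and the second term lies in $[0,1/\lambda]$. Thus $W(\lambda)=\frac12-\int_\lambda^\infty W'(u)\,\dd u$, which is~\eqref{eq:exact}.
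\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Stirling's formula (Lemma~\ref{lem:stirling}),
\begin{equation}\label{eq:stirling}
p_j(\lambda)=\frac{1+O(1/\lambda)}{\sqrt{2\pi\lambda}}\qquad\text{whenever }|j-\lambda|\le2 .
\end{equation}
The function $u\mapsto G(x_u)$ is continuous and $1$-periodic, with mean
\[
\frac13\int_0^1\Big(x+\frac23\Big)x(1-x)^2\,\dd x=\frac13\Big(\frac1{30}+\frac1{18}\Big)=\frac4{135}.
\]
We apply~\eqref{eq:stirling} and then replace this function by its mean (Lemma~\ref{lem:mean}). The integral in~\eqref{eq:exact} becomes
\[
\frac1{\sqrt{2\pi}}\int_\lambda^\infty G(x_u)\,u^{-5/2}\,\dd u+O(\lambda^{-5/2})
=\frac8{405}\,\frac{\lambda^{-3/2}}{\sqrt{2\pi}}+O(\lambda^{-5/2}).
\]
With $h=K(x_\lambda)-8/405$, identity~\eqref{eq:exact} now reads
\[
\sqrt{2\pi\lambda}\,\Big\{F_{Z_\lambda}\Big(\lambda+\frac13\Big)-\frac12\Big\}=-\frac h\lambda+O(\lambda^{-2}).
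\]
Estimate~\eqref{eq:stirling} also gives the density of $Z_\lambda$ on $[\lambda-1,\lambda+1]$. So, uniformly in $|t|\le1/2$,
\begin{equation}\label{eq:local}
\sqrt{2\pi\lambda}\,\Big\{F_{Z_\lambda}\Big(\lambda+\frac13+t\Big)-\frac12\Big\}
=t\,\big(1+O(1/\lambda)\big)-\frac h\lambda+O(\lambda^{-2}).
\end{equation}
For large $\lambda$ this is negative at $t=-1/2$ and positive at $t=1/2$, hence $|\delta_\lambda|\le1/2$. As $F_{Z_\lambda}$ is continuous, the left side of~\eqref{eq:local} vanishes at $t=\delta_\lambda$. Therefore $\delta_\lambda=h/\lambda+O(\lambda^{-2})$, which is~\eqref{eq:thm} in view of~\eqref{eq:HK}.
\end{proof}

We record two consequences. First, $K$ maps $[0,1)$ onto $[0,4/81]$, so we recover the limits found in~\cite{CRT}:
\[
\liminf_{\lambda\to\infty}\lambda\delta_\lambda=-\frac8{405},
\qquad
\limsup_{\lambda\to\infty}\lambda\delta_\lambda=\frac4{81}-\frac8{405}=\frac4{135}.
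\]
Second, for a large integer $n$ the median of $Z_n$ lies in $(n,n+1)$, and~\eqref{eq:cdf} shows that it equals $n+\theta_n$. The case $\lambda=n$ of Theorem~\ref{thm} is thus Ramanujan's expansion~\eqref{eq:ramanujan}.

\section{Numerical results}\label{sec:num}

This section is only an illustration. With $m=\Me_{N_\lambda}$, formula~\eqref{eq:cdf} gives
\[
\Me_{Z_\lambda}=m+\frac{1/2-\P(N_\lambda<m)}{p_m(\lambda)} .
\]
Table~\ref{tab} lists the resulting values of $\lambda\delta_\lambda$ along the two sequences on which $\mathcal H$ is largest and smallest. Both are already close to their limits at $n=5$.

\begin{table}[htbp]
\centering
\begin{tabular}{lrrrrr}
\hline
 & $n=1$ & $n=2$ & $n=5$ & $n=10$ & limit\\
\hline
$\lambda=n$ & $0.0258$ & $0.0279$ & $0.0290$ & $0.0293$ & $0.0296$\\
$\lambda=n-1/3$ & $-0.0174$ & $-0.0194$ & $-0.0198$ & $-0.0198$ & $-0.0198$\\
\hline
\end{tabular}
\caption{\label{tab}Values of $\lambda\delta_\lambda$ and of the limits $4/135$ and $-8/405$, to four decimals.}
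\end{table}

\appendix

\section{Technical lemmas}

Both lemmas are standard, and their proofs are included for completeness.

\begin{lemma}\label{lem:stirling}
As $\lambda\to\infty$, we have $p_j(\lambda)=(2\pi\lambda)^{-1/2}(1+O(1/\lambda))$, uniformly over the integers $j$ with $|j-\lambda|\le2$.
\end{lemma}

\begin{proof}
Write $\lambda=j(1+z)$, so that $z=O(1/\lambda)$. By Stirling's formula,
\[
\sqrt{2\pi\lambda}\;p_j(\lambda)=\sqrt{1+z}\;\mathrm e^{\,j\{\log(1+z)-z\}}\,\big(1+O(1/j)\big),
\]
and the exponent is $O(jz^2)=O(1/\lambda)$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $g:\R\to\R$ be continuous and $1$-periodic, with mean $\bar g=\int_0^1g(u)\,\dd u$. Then, with an implied constant depending only on $g$,
\[
\int_\lambda^\infty g(u)\,u^{-5/2}\,\dd u=\frac23\,\bar g\,\lambda^{-3/2}+O(\lambda^{-5/2}).
\]
\end{lemma}

\begin{proof}
The function $B(u)=\int_0^u(g(v)-\bar g)\,\dd v$ is continuous and periodic, hence bounded. Integrating by parts,
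\[
\int_\lambda^\infty\frac{g(u)-\bar g}{u^{5/2}}\,\dd u
=-\frac{B(\lambda)}{\lambda^{5/2}}+\frac52\int_\lambda^\infty\frac{B(u)}{u^{7/2}}\,\dd u=O(\lambda^{-5/2}).\qedhere
\]
\end{proof}

\end{document}
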